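\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dr}[1]{\langle #1\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Conditionally Optimal Quantum Speedup for Delay Tail Probabilities\\ in ON/OFF Scheduling and Constrained Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Amplitude Estimation estimates a small probability $p$ with about $p^{-1/2}$ simulation runs, against $p^{-1}$ for crude Monte Carlo. This does not by itself give a quantum advantage in queueing. The model is known, and a classical algorithm may exploit it through importance sampling, splitting or numerical analysis.

We determine the worst-case cost of delay tail estimation for two explicitly described models with any number of queues: MaxWeight scheduling over correlated ON/OFF channels with bounded, nondegenerate arrivals, and Markovian Join-the-Shortest-Queue (JSQ) routing with unequal servers and compatibility constraints. Up to logarithms and a polynomial in the system parameters, including the delay threshold and the inverse stability slack, the tail of every stable system can be estimated in quantum time $p^{-1/2}$ and classical time $p^{-1}$. The classical exponent is optimal under the randomized Strong Exponential Time Hypothesis, and the quantum exponent is optimal under its quantum analogue. Both conditional lower bounds also hold for multi-rate MaxWeight with mutually independent users. Finally, the exponential decay rate of the delay in the JSQ model is NP-hard to approximate within any constant factor.
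\end{abstract}

\section{Introduction}

A latency guarantee states that the probability $p_d$ of a delay of at least $d$ is below a small target $p_0$. Checking such a guarantee by crude Monte Carlo takes about $1/p_0$ runs. Srikant~\cite{srikant} recently showed how to cast steady-state simulation of scheduling and load balancing systems as a fixed-depth circuit, so that Quantum Amplitude Estimation (QAE)~\cite{bhmt} can be applied. The aim is to reduce the count to $1/\sqrt{p_0}$.

Srikant also raises the main objection to this program. Classical variance reduction, when it works, saves much more than a square root. His response is that provably efficient schemes are not known for complex networks. This leaves two possibilities. Such schemes may exist, in which case the quantum speedup is only a speedup over a poor baseline. Or they may not exist, even for the standard policies.

We show that the second possibility holds in the worst case, under the randomized Strong Exponential Time Hypothesis (SETH). We measure a system by a size parameter $s$, which bounds its description length, its numerical parameters, the threshold $d$ and the inverse stability slack. An algorithm has \emph{exponent} $\alpha$ if its running time is at most
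\[
\poly\bigl(s,\log(1/p_0)\bigr)\,p_0^{-\alpha}.
\]
Our contributions are the following.
\begin{itemize}
\item \textit{Upper bounds throughout the stability region.} We consider MaxWeight over ON/OFF channels with nondegenerate arrivals, and Markovian JSQ with compatibility constraints. In both models QAE attains exponent $1/2$ and Monte Carlo attains exponent $1$ (Theorem~\ref{thm:upper}). No assumption on regeneration or mixing times is needed.
\item \textit{Matching lower bounds for all algorithms.} In both models, no classical algorithm has exponent below $1$ under SETH, and no quantum algorithm has exponent below $1/2$ under the quantum analogue QSETH (Theorems~\ref{thm:onoff} and~\ref{thm:jsq}). This holds even for distinguishing $p_d\ge p_0$ from $p_d\le p_0^{100}$. The hard wireless systems have correlated channels and bursty arrivals, and are in light traffic with short regeneration cycles. The hard JSQ systems have two server speeds and are heavily loaded.
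\item \textit{Hardness of the decay rate.} In the JSQ model, the large deviations rate of the delay is NP-hard to approximate within any constant factor (Theorem~\ref{thm:jsq}).
\item \textit{Independent users.} Both conditional lower bounds hold for multi-rate MaxWeight in which every user has its own independent arrival process and its own independent channel (Theorem~\ref{thm:indep}). For this model we do not prove matching upper bounds.
\end{itemize}

The lower bounds concern families in which the number of queues grows, as an arbitrarily small power of $1/p_0$. They are compatible with schemes that are efficient as $d\to\infty$ in a fixed system. They show that the overhead of such a scheme cannot be polynomial in the size of the system.

\subsection{The Challenge: Black Boxes vs.\ Known Models}

The exponents $1$ and $1/2$ are known to be optimal when the simulator is a black box~\cite{nayak}. Here the algorithm sees every rate and probability, and it knows the policy. A lower bound must therefore make MaxWeight or JSQ itself carry out a hard computation, using only i.i.d.\ inputs. It must also spend probability economically: a search over $2^n$ candidates has to be encoded in an event of probability about $2^{-n}$, and not $2^{-2n}$.

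We build systems in which many queues become congested rarely and almost independently. A tagged job is late essentially when the congested queues form a hitting set of a prescribed set system. The tail probability is then governed by the size of the smallest hitting set. The difficulty is that both policies equalize queues, so a queue that is being compared with others is also disturbed by them. We control this effect by separating scales.

\subsection{Related Work}

\textit{Rare-Event Simulation.}
Efficient importance sampling and splitting schemes can be built from subsolutions of a Hamilton--Jacobi equation~\cite{dsw,dean}, and particularly strong results are known for Jackson networks~\cite{blanchet}. Tail asymptotics for JSQ and MaxWeight are studied in~\cite{foley,subramanian}. These works fix the network and let the threshold grow.

\textit{Quantum Estimation.}
Our upper bound uses QAE~\cite{bhmt,montanaro} with the seed-based formulation of~\cite{srikant}. Quantum circuits for finite-buffer queues appear in~\cite{peretz}. Optimal quadratic separations for estimation and for rare-event sampling are known in oracle models~\cite{nayak,guo}. We know of no earlier separation, conditional or otherwise, for delay tails of explicitly described queueing systems.

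\textit{Complexity of Queueing Problems.}
Finding good control policies is hard~\cite{pt,stt}. Closest to our question, Gamarnik~\cite{gamarnik} showed that exact stationary probabilities and large deviations rates are uncomputable for constrained random walks and for generalized priority policies. There the policy is designed by the reduction, and there is no rate in terms of $p$. Our policies are fixed.

\textit{Tools.}
The hardness of gap hitting set under SETH is due to Karthik, Laekhanukit and Manurangsi~\cite{klm}, and we use a version of Lin's reduction~\cite{lin}. Our mixing bound applies coupling without contraction~\cite{bd,ms}. Our drift lemma is a variant of those in~\cite{hajek,bgt,wmsy}, used to prove state-space collapse in the manner of~\cite{es}. The new ingredients are the queueing constructions and their analysis.

\subsection{Organization of the Paper}

Section~\ref{sec:frame} defines the models, proves the upper bounds and gives a criterion for lower bounds. Sections~\ref{sec:onoff}, \ref{sec:jsq} and~\ref{sec:indep} verify the criterion for ON/OFF channels, JSQ and independent channels. Section~\ref{sec:conc} concludes. The appendix contains the reduction from satisfiability to hitting set.

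\section{Delay Tail Estimation in Explicit Models}\label{sec:frame}

\subsection{Models and Problems}

\paragraph{Wireless model.} As in~\cite{srikant}, a base station serves $K$ FIFO queues in slotted time. In slot $t$ it schedules the lowest-indexed user maximizing $Q_i(t)\mu_i(t)$ and removes $\min\{Q_i(t),\mu_i(t)\}$ of its packets. Then $A_i(t)$ packets arrive at each queue $i$. Arrivals and channel vectors are bounded, integer-valued and i.i.d.\ over time. Arrivals are independent across users and independent of the channels. The channel law is given either as a list of vectors with probabilities or, for \emph{independent channels}, by its $K$ marginals. The channels are \emph{ON/OFF} if $\mu_i(t)\in\{0,1\}$, in which case MaxWeight serves the longest connected queue~\cite{te}. One user $o$ is tagged, and $p_d$ is the stationary fraction of its packets with delay at least $d$ slots.

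\paragraph{JSQ model.} There are $K$ FIFO servers with exponential service rates $\mu_i$, and finitely many classes of jobs with independent Poisson arrivals. Each class has a set of compatible servers~\cite{foss,weng}. A job joins the lowest-indexed compatible server with the fewest jobs. One class is tagged, and $p_d$ is the stationary probability that its response time is at least $d$.

\begin{assumption}\label{ass}
Some randomized scheduling or routing rule that ignores queue lengths offers every queue a service rate exceeding its arrival rate by a slack $\delta>0$. In the wireless model the arrivals are nondegenerate: $P(A_i=0)>0$ and $P(A_i=1)>0$ for all $i$.
\end{assumption}

This assumption is in force throughout. All parameters are rational. The input includes a \emph{size} $s$ such that the description length, $d$, and all rates and batch sizes are at most $s$, while $\delta$ and all nonzero listed probabilities and rates are at least $1/s$. We consider two problems, each to be solved with probability at least $2/3$, for a given $p_0\in(0,1/4]$.
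\begin{itemize}
\item \textit{Estimation:} given $\varepsilon\in(0,1/2)$, return $\hat p$ with $|\hat p-p_d|\le\varepsilon\max\{p_d,p_0\}$.
\item \textit{$C$-certification,} for a fixed integer $C\ge2$: decide whether $p_d\ge p_0$ or $p_d\le p_0^C$, given that one of these holds.
\end{itemize}
Estimation with $\varepsilon=1/5$ solves certification. We prove upper bounds for estimation and lower bounds for certification.

\subsection{A Drift Lemma}

Consider a stationary Markov chain on a countable space with total transition rate at most $\Lambda$. In slotted time, read transition probabilities as rates. For a quantity $Z$ determined by the next transition, let $\dr{Z}$ be its rate-weighted sum over the transitions out of the current state. Write $\Delta f$ for the increment of $f$.

\begin{lemma}\label{lem:drift}
Let $f$ be integrable with $|\Delta f|\le\nu$, and let $\mathcal B$ be a set of states. Suppose that at every state outside $\mathcal B$ with $f>f_0$ there is $Z\ge\Delta f$ with
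\[
|Z|\le\nu,\qquad \dr Z\le-\epsilon<0,\qquad \dr{Z^2}\le\sigma^2 .
\]
Put $\vartheta=\min\{1/\nu,\ \epsilon/(3\sigma^2)\}$. Then for all $y>0$,
\[
P(f\ge f_0+y)\le(1+6\Lambda\nu/\epsilon)\bigl(e^{-\vartheta y}+P(\mathcal B)\bigr).
\]
\end{lemma}

\begin{proof}
Let $g$ have derivative $g'(z)=\min\{1,e^{\vartheta(z-f_0-y)}\}$. Then $g''\le\vartheta g'$ almost everywhere, and $g'(z+v)\le3g'(z)$ for $|v|\le\nu$. Hence
\[
g(z+v)-g(z)\le g'(z)\bigl(v+\tfrac32\vartheta v^2\bigr).
\]
Since $g$ is increasing, $\dr{\Delta g(f)}\le-\epsilon g'(f)/2$ at the states in the hypothesis. At all other states, $\dr{\Delta g(f)}\le3\Lambda\nu g'(f)$. Stationarity gives $E\dr{\Delta g(f)}=0$, and so
\[
\tfrac\epsilon2\,P(f\ge f_0+y,\ \mathcal B^c)\le3\Lambda\nu\bigl(e^{-\vartheta y}+P(\mathcal B)\bigr).
\]
Adding $P(\mathcal B)$ to the resulting bound proves the claim.
\end{proof}

Comparing MaxWeight or JSQ with the rule in Assumption~\ref{ass} gives the usual bound $\dr{\Delta\|Q\|_2^2}\le-2\delta\|Q\|_1+\poly(s)$. By concavity of the square root, $\|Q\|_2$ has drift at most $-\delta/2$ above a level $\poly(s)$. Its increments are at most $\poly(s)$. Hence there is a stationary law $\pi$ with finite moments~\cite{hajek}. It is unique because the empty state is reachable from every state. Lemma~\ref{lem:drift} now gives
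\begin{equation}\label{eq:tail}
\pi(\|Q\|_1>y)\le\poly(s)\,e^{-y/\poly(s)}.
\end{equation}

Later we run auxiliary stable queues on the same inputs as the system. A joint stationary law then exists, as a limit of time averages, because each marginal is tight.

\subsection{Truncation Without Regeneration}

Regeneration at the empty state is too slow for our purpose. For example, $K$ separate $M/M/1$ queues at load $1/2$ are all empty with probability $2^{-K}$. We bound the warm-up time instead. Uniformize the JSQ chain at twice the sum of all rates. Each step is then an arrival, a potential departure, or, with probability $1/2$, a null event.

\begin{theorem}\label{thm:mix}
In the ON/OFF and JSQ models, for each $\xi\in(0,1/2)$ there is $M=\poly(s,\log(1/\xi))$ such that the chain started empty is within total variation distance $\xi$ of $\pi$ after $M$ steps.
\end{theorem}

\begin{proof}
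\textit{Step 1: Monotonicity.} Each step is a composition of maps of two kinds: remove a job, if there is one, from the longest queue in a given set, or add a job to the shortest queue in a given set. Both preserve the coordinatewise order. Indeed, let $q\le q'$ and $q_i=q'_i$. If $i$ is the lowest-indexed longest queue of the set in $q'$, then it is so in $q$. If it is the lowest-indexed shortest queue in $q$, then it is so in $q'$. Thus the chain started empty is stochastically dominated by $\pi$ at all times.

Neither map increases $\|q'\|_1-\|q\|_1$ when $q\le q'$. Applying this to states that differ by one job, and then the triangle inequality, shows that both maps are nonexpansive in $\ell_1$.

\textit{Step 2: Coupling.} Run the chain and a stationary copy on common inputs, with one change while they differ.
\begin{itemize}
\item In the wireless model, if they still differ after service, choose a coordinate $i$ where they do. Move mass $1/s$ from each of the joint arrival outcomes $(0,0)$ and $(1,1)$ at $i$ to the outcomes $(0,1)$ and $(1,0)$.
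\item In the JSQ model, choose a coordinate $i$ where they differ. Pair a potential departure at $i$ in either copy with a null event in the other.
\end{itemize}
The marginals are unchanged. The $\ell_1$ distance is an integer-valued nonnegative supermartingale. While positive, it changes with conditional probability at least $a=1/\poly(s)$ in each step. Such a process, started at $z$, avoids zero for $t$ steps with probability at most $z\sqrt{10/(at)}$ \cite[Lemma~5]{ms}.

\textit{Step 3: Iteration.} If both copies have $\ell_1$ norm at most $y$, they therefore meet within $\lceil160y^2/a\rceil$ steps with probability at least $1/2$. After $n=\lceil\log_2(2/\xi)\rceil$ such rounds, they differ with probability at most $2^{-n}+2n\,\pi(\|Q\|_1>y)$. By \eqref{eq:tail}, this is at most $\xi$ for some $y=\poly(s,\log(1/\xi))$.
\end{proof}

\begin{theorem}\label{thm:upper}
In the ON/OFF and JSQ models, estimation can be done with $T/(\varepsilon\sqrt{p_0})$ quantum gates, or in classical randomized time $T/(\varepsilon^2p_0)$, where $T=\poly(s,\log(1/(\varepsilon p_0)))$.
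\end{theorem}

\begin{proof}
Simulate $M$ steps from the empty state. In the wireless model, continue for $d$ slots, and let $f$ be $1/s$ times the number of tagged packets of slot $M$ whose delay is at least $d$. In the JSQ model, let $i$ be the server that a tagged job would join, and let $f=P(\mathrm{Poisson}(\mu_id)\le Q_i\mid Q)$.

In both cases $f\in[0,1]$. From a stationary start, $Ef=\kappa p_d$ for a known $\kappa\ge s^{-2}$. Namely, $\kappa=E[A_o]/s$ in the first case, and $\kappa=1$ in the second because Poisson arrivals see time averages.

Take $\xi=\kappa\varepsilon p_0/6$. Polynomially many uniform seed bits generate the inputs to within total variation distance $\xi$, and $f$ can be evaluated to within $\xi$ in polynomial time. This gives a polynomial-size circuit whose mean output $a$ satisfies $|a-\kappa p_d|\le3\xi$. In particular, $a\le2\kappa\max\{p_d,p_0\}$. The circuit can be made reversible~\cite{bennett}.

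With $O(t)$ calls to it, QAE has error at most $7\sqrt a/t+10/t^2$ with probability at least $0.8$ \cite[Theorem~12]{bhmt}. So $t=O(1/(\varepsilon\sqrt{\kappa p_0}))$ suffices. The classical bound follows from Chebyshev's inequality, since the variance of the output is at most $a$.
\end{proof}

\begin{remark}
The dependence of the QAE error on $a$ is essential. The additive guarantee used in the certification theorem of~\cite{srikant} leads to a gate count proportional to $1/p_0$.
\end{remark}

\subsection{A Criterion for Lower Bounds}

We use SETH~\cite{ip} in its randomized form: for each $\eta>0$ there is a clause width for which satisfiability of $n$-variable CNF formulas has no bounded-error algorithm running in time $O(2^{(1-\eta)n})$. QSETH~\cite{aaronson,bps} is the same statement for quantum algorithms and time $O(2^{(1/2-\eta)n})$.

Call a class of systems \emph{SAT-hard} if the following holds for all $C\ge2$ and $\alpha\ge0$. A classical (respectively, quantum) $C$-certification algorithm with exponent $\alpha$ yields a classical (respectively, quantum) satisfiability algorithm running in time $O(2^{(\alpha+\eta)n})$, for every $\eta>0$ and every width. For such a class, SETH forces $\alpha\ge1$ classically, and QSETH forces $\alpha\ge1/2$ quantumly.

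A \emph{set system} consists of nonempty subsets $S_1,\dots,S_J$ of a finite set $V$. A \emph{hitting set} is a subset of $V$ meeting every $S_j$. Let $\tau$ be the smallest size of a hitting set.

\begin{lemma}\label{lem:crit}
A class of systems is SAT-hard if there is an integer $c$ with the following property. For all fixed integers $r\ge k\ge1$ and all sufficiently large $k$th powers $N$, every set system with $|V|\le kN$ and $J\le\sqrt N$ can be converted in time $N^c$ into a system in the class, of size at most $N^c$, such that
\begin{equation}\label{eq:crit}
\tau\le k\ \Longrightarrow\ p_d\ge N^{-k-c},\qquad\qquad
\tau>r\ \Longrightarrow\ p_d\le N^{c-r/k}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. In all three constructions, an element of $V$ is congested with probability about $N^{-1-1/k}$. Thus $k$ specified elements are congested with probability about $N^{-k-1}$, while the probability that any $r$ elements are congested is $O(N^{-r/k})$. Constants in bounds written in terms of $N$ may depend on $k$ and $r$.

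\section{Wireless Networks with ON/OFF Channels}\label{sec:onoff}

We begin with the model in which a set system can be written directly into the channel law.

\begin{theorem}\label{thm:onoff}
The ON/OFF model is SAT-hard. This remains true for systems whose total arrival rate is below any fixed positive constant and whose mean return time to the empty state is at most two slots. Hence the optimal classical exponent is $1$ under SETH, and the optimal quantum exponent is $1/2$ under QSETH.
\end{theorem}

\begin{proof}
\textit{Step 1: Construction.} The users are the elements of $V$ and the tagged user $o$. With probability $1/2$, all channels are ON. For each $j$, with probability $1/(2J)$, the set of ON channels is $S_j\cup\{o\}$; call this state $j$. Put
\[
d=N,\qquad B=3N,\qquad a=N^{-2-1/k}.
\]
Every user receives a single packet with probability $a$. Each user in $V$ instead receives a batch of $B$ packets with probability $a$. Otherwise nothing arrives.

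The total arrival rate is $\lambda\le K(B+1)a=O(N^{-1/k})$. Sharing out the all-ON slots gives slack at least $1/(4K)$. A nonempty system has a departure with probability at least $1/2$, so flow balance gives $\pi(Q\ne0)\le2\lambda$. The mean return time to the empty state is $1/\pi(0)=1+o(1)$.

Condition the stationary system on a tagged arrival in slot $0$. This leaves all other inputs unchanged, and $p_d$ is the probability that this packet is not served in slots $1,\dots,d-1$.

\textit{Step 2: A small hitting set.} Let $X$ be a hitting set with $|X|\le k$. Consider three independent events: $Q(-d)=0$; no other tagged packet arrives in slots $-d,\dots,d$; and every $x\in X$ receives a batch in slots $-d,\dots,-1$. If all occur, then in slots $1,\dots,d-1$ every $x\in X$ holds at least $B-2d>1$ packets. Some member of $X$ is ON in each slot, so $o$ is not served. Hence
\[
p_d\ge\tfrac14(da/2)^k=\Omega(N^{-k-1}).
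\]

\textit{Step 3: No small hitting set.} Suppose $\tau>r$. Let $n_u$ count the pairs (user, slot) with a nonzero arrival in slots $-u,\dots,d$, excluding the conditioned packet. Let $-U\le0$ be the last slot up to $0$ that starts with an empty system.

We first bound $P(n_U>r)$. Put $u_0=4rB$. If $U\le u_0$ and $n_U>r$, then $n_{u_0}\ge u_0/(4B)$. If $U=u>u_0$, every all-ON slot among $-u+1,\dots,-1$ removes a packet. So either fewer than $u/4$ of these slots are all-ON, or $n_u\ge u/(4B)$. For $u\ge u_0$ we have $En_u\le4Kau$. The Chernoff bound gives $P(n_u\ge u/(4B))\le\zeta^{u/(4B)}$, where $\zeta=16eKaB=O(N^{-1/k})$. Therefore
\[
P(n_U>r)\le\sum_{u\ge u_0}\bigl(\zeta^{u/(4B)}+e^{-\Omega(u)}\bigr)=O(N^{1-r/k}).
\]

If $n_U\le r$, at most $r$ users in $V$ are ever nonempty during slots $0,\dots,d$. They miss some $S_j$, so $o$ is served in each of these slots in which it is nonempty and the state is $j$. At most $r$ packets are ahead of the conditioned one. Except with probability $Je^{-\Omega(\sqrt N)}$, every state $j$ occurs at least $r+1$ times in slots $1,\dots,d-1$. Thus $p_d=O(N^{1-r/k})$.

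This proves \eqref{eq:crit}. Lemma~\ref{lem:crit} and Theorem~\ref{thm:upper} complete the proof.
\end{proof}

\section{Load Balancing with Compatibility Constraints}\label{sec:jsq}

In the JSQ model there are no batches, so congestion must come from Poisson fluctuations. We represent each element of $V$ by a large pool of fast servers, whose average queue length moves slowly. We represent each set $S_j$ by one slow server. It is fast enough to follow the most congested pool in $S_j$, but too slow to disturb that pool appreciably.

\subsection{The Construction}

Let $h\ge\max\{|V|,J\}$ be a large integer, and put
\[
m=h^5,\qquad \gamma=h^{-10},\qquad \theta=h^{-13}.
\]
For each $x\in V$ there is a \emph{pool} $P_x$ of $m$ servers of rate $1$. For each $j$ there is a \emph{gate} server of rate $\gamma$. The classes are:
\begin{itemize}
\item class $x$, of rate $m(1-\theta)$, compatible with $P_x$;
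\item class $(j,x)$ for $x\in S_j$, of rate $2\gamma$, compatible with $P_x$ and gate $j$;
\item the tagged class, of rate $\gamma/2$, compatible with all gates.
\end{itemize}
Spreading each untagged class evenly over its pool gives slack at least $\theta/2$. Under JSQ, the arrival rate into a pool always lies between $m(1-\theta)$ and $m$. Let $\ell_x$ be the average queue length in $P_x$, let $G_j$ be the queue length at gate $j$, and let $F_j=\max_{x\in S_j}\ell_x$.

\subsection{The Delay Tail}

\begin{theorem}\label{thm:jsqtail}
There is an absolute constant $c_1$ such that, for all sufficiently large $h$, all $u\ge1$, all integers $1\le t\le\tau$ and $d=uh^{18}$, the system above satisfies
\[
\tfrac12\,e^{-\tau u(1+c_1/h)}\ \le\ p_d\ \le\ 2\bigl(|V|\,e^{-u(1-c_1/h)}\bigr)^t .
\]
\end{theorem}

\begin{proof}
Put $L=\gamma d=uh^8$ and $\beta=L/h$. Call an event negligible if its probability is $e^{-\Omega(uh^2)}$, with an absolute constant. Factors polynomial in $h$ do not affect this property. We use Lemma~\ref{lem:drift} with $\nu=1$.

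\textit{Step 1: Each pool is balanced.} For $i\in P_x$, let $f=Q_i-\ell_x$. If $f>0$, server $i$ is busy. It also receives no arrivals, since every class compatible with it is compatible with a shorter queue. Thus
\[
\dr{\Delta f}\le-\Bigl(1-\frac1m\Bigr)+\frac{m-1}{m}-(1-\theta)\le-\frac12,\qquad \dr{(\Delta f)^2}\le2 .
\]
By the lemma, $f\ge\beta/m=uh^2$ is negligible. The $m$ differences $Q_i-\ell_x$ in a pool sum to zero. Hence the event
\[
\mathcal B=\{Q_i\le\ell_x-\beta\text{ for some }x\text{ and }i\in P_x\}
\]
is negligible.

\textit{Step 2: Each gate follows a maximum.} Let $f=G_j-F_j$. If $f>0$, gate $j$ is busy and receives only tagged jobs. Take $Z=\Delta G_j-\Delta\ell_x$, where $x$ attains $F_j$. Then $Z\ge\Delta f$ and
\[
\dr Z\le\gamma/2-\gamma+\theta\le-\gamma/4 .
\]
Next let $f=\ell_x-G_j$ with $x\in S_j$, and take $Z=\Delta f$. If $f>\beta$ outside $\mathcal B$, all servers in $P_x$ are busy, so $\dr{\Delta\ell_x}\le0$. Also, every job of class $(j,x)$ joins the gate. So $\dr Z\le-\gamma$.

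In both cases $\dr{Z^2}\le(2h+2)\gamma+2/m\le3/m$. The lemma applies with $\vartheta\beta\ge\gamma m\beta/36=uh^2/36$. Outside a negligible event, therefore,
\begin{equation}\label{eq:gate}
|G_j-F_j|\le2\beta\qquad\text{for all }j.
\end{equation}

\textit{Step 3: The pools are almost independent.} Define two $M/M/1$ queues $Y_x^-$ and $Y_x^+$, each served by all potential departures of $P_x$. The first is fed by class $x$. The second is fed by class $x$, all classes $(j,x)$, and an extra independent Poisson stream of rate $\gamma$. Their loads are $1-\theta$ and at most $1-\theta+3\theta/h$. For each sign, the queues $Y_x^\pm$ are independent over $x$, since they use disjoint sets of Poisson processes.

Pathwise, $Y_x^-\le m\ell_x$. For the other direction, let $f=m\ell_x-Y_x^+$. If $f>m\beta$ outside $\mathcal B$, all servers in $P_x$ are busy. Then no transition increases $f$, and an extra arrival decreases it by one. Apply the lemma with $Z$ equal to minus the indicator of an extra arrival, so that $\vartheta=1/3$. Outside a negligible event,
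\begin{equation}\label{eq:pool}
Y_x^-/m\le\ell_x\le Y_x^+/m+2\beta\qquad\text{for all }x.
\end{equation}

\textit{Step 4: The response time.} A tagged job sees the stationary law. It is late exactly when an independent Poisson variable of mean $L$ is at most $\min_jG_j$. Outside a negligible event, this variable is within $\beta$ of $L$, and \eqref{eq:gate} and \eqref{eq:pool} hold. In that case:
\begin{itemize}
\item if $Y_x^-\ge m(L+3\beta)$ for all $x$ in some hitting set, the job is late;
\item if the job is late, $\{x:Y_x^+\ge m(L-5\beta)\}$ is a hitting set, and so has at least $t$ elements.
\end{itemize}
The variables $Y_x^\pm$ are geometric, and $m\theta L=u$. So each event $Y_x^-\ge m(L+3\beta)$ has probability at least $e^{-u(1+c_1/h)}$, and each event $Y_x^+\ge m(L-5\beta)$ has probability at most $e^{-u(1-c_1/h)}$. Use independence, and for the upper bound a union bound over $t$-element subsets of $V$. The negligible terms total at most $\frac12e^{-2hu}$. Since $\tau\le h$, they are absorbed by the factors $\frac12$ and $2$.
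\end{proof}

\subsection{Main Result for JSQ}

\begin{theorem}\label{thm:jsq}
Consider the JSQ model with compatibility constraints and two server speeds.
\begin{enumerate}
\item It is SAT-hard. Hence the optimal classical exponent is $1$ under SETH, and the optimal quantum exponent is $1/2$ under QSETH.
\item The decay rate $\liminf_{d\to\infty}-d^{-1}\ln p_d$ is NP-hard to approximate within any constant factor, even when the size $s$ (which here does not involve $d$) is written in unary.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $h=kN$ and an integer $u$ with $0\le u-(1+1/k)\ln N\le2$. The system has size at most $h^{20}$. If $\tau\le k$, Theorem~\ref{thm:jsqtail} gives $p_d=\Omega(N^{-k-1})$. If $\tau>r$, it gives $p_d=O(N^{-r/k})$ with $t=r$. Now apply Lemma~\ref{lem:crit} and Theorem~\ref{thm:upper}.

For the second part, take any set system, let $h$ be the largest of $|V|$, $J$ and a sufficiently large constant, and let $u\to\infty$ with $t=\tau$. The decay rate lies between $h^{-18}\tau(1-c_1/h)$ and $h^{-18}\tau(1+c_1/h)$. Approximating $\tau$ within any constant factor is NP-hard~\cite{ds}.
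\end{proof}

\section{Wireless Networks with Independent Channels}\label{sec:indep}

Section~\ref{sec:onoff} stored the set system in correlations between channels. We now remove all correlations, so that the system is described by $2K$ one-dimensional distributions.

\begin{theorem}\label{thm:indep}
The wireless model with independent multi-rate channels and bounded batch arrivals is SAT-hard. Hence no classical algorithm has exponent below $1$ under SETH, and no quantum algorithm has exponent below $1/2$ under QSETH.
\end{theorem}

The idea is to hold all backlogs, after rescaling, within a narrow relative window. MaxWeight then chooses the user with the best rescaled channel, and consults backlogs only when two users draw the same value. By assigning one value to each edge of a graph, we make independent users compare queues along that graph.

\subsection{The Construction}

Delete elements of $V$ that lie in no set. Form a graph whose vertices are the \emph{inputs} $x\in V$, the \emph{gates} $j\le J$ and the tagged user $o$. Its edges are $\{x,j\}$ for $x\in S_j$, and $\{j,o\}$ for all $j$. With $h=N^2$, there are at most $h$ vertices and at most $h$ edges. Number the edges $e=1,2,\dots$, and put
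\[
\begin{gathered}
R=h^2,\quad m=h^3,\quad B=h^{20},\quad \beta=h^{21},\quad H=h^{23},\quad R_e=h(R+10e),\\
b=h^{-8},\quad w=\theta=h^{-10},\quad \Gamma=h^{-13},\quad a=2h^{-28}.
\end{gathered}
\]
Constants in bounds written in terms of $h$ are absolute.

\paragraph{Channels.} Each vertex $i$ is a user with channel $\mu_i=\kappa_i\rho_i$. The scale $\kappa_i$ is $1$ for inputs and $m$ otherwise. The \emph{marks} $\rho_i$ are independent, with
\[
P(\rho_i=R_e)=b_e\ \text{ for each edge }e\ni i,\qquad P(\rho_i=R)=P(\rho_i=R+1)=w,
\]
and $\rho_i=0$ otherwise. Here $b_e=b/2$ if $o\in e$, and $b_e=b$ if not. There is also a \emph{reference} user $0$, with constant channel $\mu_0=R(R+1)H$ and Bernoulli arrivals of mean $1-b$.

\paragraph{Arrivals.} Define
\[
\bar\rho_i=\sum_{e\ni i}R_e\,P\Bigl(\rho_i=R_e=\max_v\rho_v\Bigr),\qquad
\Gamma_e=R_e\,P\Bigl(\rho_i=\rho_l=R_e=\max_v\rho_v\Bigr)\quad\text{for }e=\{i,l\}.
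\]
These rationals are computable in polynomial time. We have $\Gamma_e=(1/4+o(1))\Gamma$ if $o\in e$, and $\Gamma_e=(1+o(1))\Gamma$ if not. Also $h^{-5}/3\le\bar\rho_i\le2h^{-4}$. User $i$ has arrival rate
\[
\lambda_i=\kappa_i\bigl(\bar\rho_i+(R+1)w+\psi_i\bigr),\qquad
\psi_x=-\theta,\quad\psi_j=-\frac\Gamma2,\quad\psi_o=\frac\Gamma8-\sum_{e\ni o}\Gamma_e .
\]
All $\lambda_i$ are $O(1/h)$, and $\lambda_o\ge h^{-2}/4$. The gates and $o$ have Bernoulli arrivals. Input $x$ receives $B\chi_x$ packets, where $\chi_x$ is Bernoulli$(a)$, plus an independent Bernoulli$(\lambda_x-Ba)$ number of packets.

\paragraph{Stability.} Call a slot \emph{quiet} if all marks are zero and the reference receives a packet. A slot fails to be quiet with probability at most $\zeta=3h^{-7}$. In particular,
\begin{equation}\label{eq:rho}
\bar\rho_i=\sum_{e\ni i}R_eb_e-O(h^{-11}).
\end{equation}
Consider the rule that serves $i$ when it alone has a nonzero mark, and otherwise serves the reference. It offers $i$ the rate $\lambda_i+\kappa_i(Rw-O(h^{-10}))$, so the slack is at least $h^{-8}/2$. Thus Assumption~\ref{ass} holds.

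\subsection{Drift Estimates}

Define the \emph{level} $\ell_i=\kappa_iQ_i-RH$, so that the weight of user $i$ is $(RH+\ell_i)\rho_i$. In every state,
\begin{equation}\label{eq:moments}
|\Delta\ell_i|=O(h^{20}),\qquad \dr{(\Delta\ell_i)^2}=O(B^2a+m^4h^6\zeta)=O(h^{12}).
\end{equation}
In this section, an event is negligible if its probability is $e^{-\Omega(h)}$.

The reference queue grows by at most one per slot. When nonempty it cannot grow in a quiet slot, and when $Q_0\ge2$ it shrinks in such a slot. Flow balance gives $(1-\zeta)P(Q_0=z+1)\le\zeta P(Q_0=z)$ for $z\ge1$. So $Q_0>h/2$ is negligible, and we exclude such states from now on. From every remaining state, a quiet slot leads to $Q_0=1$.

When $Q_0=1$, user $i$ beats the reference with mark $R+1$ exactly when $\ell_i>0$, and with mark $R$ exactly when $\ell_i>H$. When $\ell_i>-H$, its edge marks beat the reference for all $Q_0\le h/2$. So for $Q_0=1$, a user with $\ell_i>H$ is served whenever it alone has a nonzero mark, and a user with $\ell_i<0$ is served only with edge marks. By \eqref{eq:rho},
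\begin{equation}\label{eq:wall}
\kappa_i^{-2}\dr{\Delta\ell_i}\le-h^{-8}/2\ \text{ if }\ell_i>H,\qquad
\kappa_i^{-2}\dr{\Delta\ell_i}\ge h^{-8}/2\ \text{ if }\ell_i<0 .
\end{equation}

Now suppose that all levels lie in the \emph{window} $(-H,2H)$. Since $R_{e+1}(R-1)>R_e(R+2)$, a larger edge mark beats a smaller one. Every edge mark beats the marks $R$ and $R+1$. Write $l\succ i$ if $\ell_l>\ell_i$, or if the levels are equal and $l$ has the lower index. Then for $Q_0=1$,
\begin{equation}\label{eq:main}
\kappa_i^{-2}\dr{\Delta\ell_i}=\psi_i+\sum_{e=\{i,l\}}\Gamma_e1\{l\succ i\}+(R+1)w\,1\{\ell_i\le0\}-Rw\,1\{\ell_i>H\}+O(h^{-15}).
\end{equation}
The contribution of the edge marks here is exact. The error $O(Rw\zeta)$ comes from slots in which $i$ has mark $R$ or $R+1$ and another mark is nonzero.

When $Q_0\ne1$, only the service with marks $R$ and $R+1$ changes in these estimates. So \eqref{eq:wall} and \eqref{eq:main} then hold with an additional error $O(h^{-8})$. The next lemma absorbs this error. Write $f\preceq f'$ if $f\le f'+O(\beta)$ outside a negligible event.

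\begin{lemma}\label{lem:rule}
Let $h^{-12}\le\epsilon\le1$, and let $f$ be integrable with $|\Delta f|=O(h^{20})$. Suppose that outside a negligible set, whenever $f$ exceeds a fixed multiple of $\beta$, there is $Z\ge\Delta f$ with $|Z|=O(h^{20})$, $\dr{Z^2}=O(h^{20}\epsilon)$, and
\[
\dr Z\le-\epsilon\ \text{ if }Q_0=1,\qquad \dr Z\le O(h^5\epsilon)\ \text{ if }Q_0\ne1 .
\]
Then $f\preceq0$.
\end{lemma}

\begin{proof}
Add $h^6\epsilon\,1\{Q_0\ne1\}$ to $f$, and add its increment to $Z$. This raises the drift by at most $h^6\epsilon\zeta=3\epsilon/h$ when $Q_0=1$, and lowers it by at least $h^6\epsilon(1-\zeta)$ otherwise. The new drift is at most $-\epsilon/2$. Lemma~\ref{lem:drift} applies with $\vartheta=\Omega(h^{-20})$ and $y=\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}

\textit{Step 1: The window.} Apply Lemma~\ref{lem:rule} to $\ell_i-H$ and to $-\ell_i$, using \eqref{eq:moments}, \eqref{eq:wall} and $\epsilon=\kappa_i^2h^{-8}/2$. This gives $0\preceq\ell_i\preceq H$. So all levels lie in the window outside a negligible event, and we may use \eqref{eq:main}.

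\textit{Step 2: The inputs are almost independent.} Define stationary Lindley processes
\[
Y_x^\pm(t+1)=\bigl(Y_x^\pm(t)+B\chi_x(t)-\phi^\pm\bigr)^+,\qquad \phi^\pm=Ba+\theta(1\mp1/h).
\]
For each sign, they are independent over $x$. Let $\omega^\pm>0$ solve $Ee^{\omega(B\chi_x-\phi^\pm)}=1$. Since upward jumps are at most $B$, Kingman's bounds~\cite{kingman} give
\begin{equation}\label{eq:king}
e^{-\omega^\pm(y+B)}\le P(Y_x^\pm\ge y)\le e^{-\omega^\pm y},\qquad y>0.
\end{equation}
With $z=\omega B$, the defining equation is
\[
\frac{\ln(1+a(e^z-1))}{az}=1+\frac{1\mp1/h}{2h^2}.
\]
The left side is increasing in $z$ and equals $1+z/2+O(z^2+az)$ for $z\le1$. Hence $\omega^\pm=h^{-22}(1+O(1/h))$.

Let $f=\ell_x-Y_x^+$ and $Z=\Delta\ell_x-B\chi_x+\phi^+\ge\Delta f$. The batch cancels in $Z$, so $\dr{Z^2}=O(1)$. If $f>0$, then $\ell_x>0$, and for $Q_0=1$ equation \eqref{eq:main} gives $\dr Z\le-\theta/h+O(h\Gamma)\le-h^{-11}/2$. Lemma~\ref{lem:rule} yields $\ell_x\preceq Y_x^+$. By \eqref{eq:king}, it follows that $\ell_x\le H$ outside a negligible event.

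Next let $f=Y_x^--\ell_x$. If $f$ exceeds a large multiple of $\beta$, then by Step 1 we may assume $Y_x^->\phi^-$. So $\Delta f=B\chi_x-\phi^--\Delta\ell_x$, and the batch cancels again. Since $\ell_x\le H$, for $Q_0=1$ we get $\dr{\Delta f}\le-\theta/h+O(h^{-15})$. Thus
\begin{equation}\label{eq:inputs}
Y_x^-\preceq\ell_x\preceq Y_x^+ .
\end{equation}

\textit{Step 3: The gates and the tagged user.} Let $F_j=\max_{x\in S_j}\ell_x$, and fix a minimum hitting set $X$. We apply Lemma~\ref{lem:rule} to the four functions below, in order. The middle column lists what holds, outside a negligible set, when $f$ exceeds a sufficiently large multiple of $\beta$. Rows three and four use the conclusions of rows one and two. The last column is the consequence of \eqref{eq:main} for $Q_0=1$, up to $o(\Gamma)$.
\[
\begin{array}{lll}
f&\text{what holds}&\text{drift}\\\hline
\ell_j-F_j&\ell_j>0,\ \ j\succ x\text{ for all }x\in S_j&m^{-2}\dr{\Delta\ell_j}\le-\Gamma/4\\
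\ell_x-\ell_j\ \ (x\in S_j)&\ell_j\le H,\ \ x\succ j&m^{-2}\dr{\Delta\ell_j}\ge\Gamma/2\\
\ell_o-F_j&\ell_o>0,\ \ o\succ j&m^{-2}\dr{\Delta\ell_o}\le-\Gamma/8\\
\min_{x\in X}\ell_x-\ell_o\quad&\ell_o\le H,\ \ j\succ o\text{ for all }j\quad&m^{-2}\dr{\Delta\ell_o}\ge\Gamma/8
\end{array}
\]
In each row, $f$ is a minimum of differences of two levels. Take $Z$ to be the increment of a difference attaining the minimum. We have $m^2\Gamma=h^{-7}$, while every input level has drift $O(h^{-8})$ in absolute value. So $\dr Z\le-\epsilon$ with $\epsilon=h^{-7}/10$ when $Q_0=1$. When $Q_0\ne1$, we have $\dr Z\le O(m^2h^{-8})=O(h^5\epsilon)$. The moment conditions follow from \eqref{eq:moments}. Together with \eqref{eq:inputs}, the lemma gives
\begin{equation}\label{eq:out}
\min_{x\in X}Y_x^-\ \preceq\ \ell_o\ \preceq\ \min_j\max_{x\in S_j}Y_x^+ .
\end{equation}

\textit{Step 4: From backlog to delay.} Take an integer $u$ with $0\le u-(1+1/k)\ln N\le2$, and put
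\[
d=1+\Bigl\lceil\frac{RH+uh^{22}}{m\lambda_o}\Bigr\rceil,\qquad
\mathcal E=\Bigl\{Q_o(d)>\sum_{t=1}^{d-1}A_o(t)\Bigr\}.
\]
The system has size at most $h^{40}$. By the Chernoff bound, $m\sum_{t=1}^{d-1}A_o(t)=RH+uh^{22}+O(\beta)$ outside a negligible event. So, up to negligible events, $\mathcal E$ lies between two events of the form $\{\ell_o(d)\ge uh^{22}\pm O(\beta)\}$.

By \eqref{eq:king}, each event $Y_x^\pm\ge uh^{22}\pm O(\beta)$ has probability $\Theta(N^{-1-1/k})$. If the right side of \eqref{eq:out} is above a threshold, the inputs $x$ with $Y_x^+$ above it form a hitting set. Independence and a union bound therefore give
\[
P(\mathcal E)=\Omega(N^{-k-1})\ \text{ if }\tau\le k,\qquad P(\mathcal E)=O(N^{-r/k})\ \text{ if }\tau>r .
\]

Under FIFO, $\mathcal E$ says that the last tagged packet to arrive by slot $0$ is still present at the start of slot $d$. Hence $\lambda_op_d=P(A_o(0)=1,\ \mathcal E)\le P(\mathcal E)$. Conversely, on $\mathcal E$, the $\lceil h/\lambda_o\rceil$ slots ending at $0$ contain either no tagged arrival or one whose delay is at least $d$. Hence $P(\mathcal E)\le e^{-h}+2hp_d$.

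It follows that $p_d=\Omega(N^{-k-3})$ if $\tau\le k$, and $p_d=O(N^{4-r/k})$ if $\tau>r$. Lemma~\ref{lem:crit} completes the proof. \qed

\section{Conclusions}\label{sec:conc}

For ON/OFF MaxWeight scheduling and Markovian JSQ with compatibility constraints, SETH implies that QAE is quadratically faster than every classical method, in the worst-case dependence on the target probability. QSETH implies that no quantum method has a better exponent. The reason is that finding the most likely way for a job to be late can require solving a hitting set problem.

Several cases remain open. Our JSQ lower bound does not cover the fully flexible system with identical servers considered in~\cite{srikant}. Our wireless lower bounds do not cover channels that are both independent and ON/OFF. For multi-rate channels the monotonicity used in Theorem~\ref{thm:mix} fails, and we have no upper bound that matches Theorem~\ref{thm:indep} for all stable systems.

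\appendix
\section{Proof of Lemma~\ref{lem:crit}}\label{app}

The set system below is a version of Lin's~\cite{lin}, with coordinate projections in place of universal sets. We give the details because the same reduction must preserve both the classical and the quantum exponent.

Fix $C$, $\alpha$, a clause width and an integer $k$. Put $r=k(c+C(k+c))$. Take a formula with $n$ variables and $n^{O(1)}$ clauses. By adding dummy variables, assume that $k^2$ divides $n$, and put $N=2^{n/k}$.

\textit{Step 1: The set system.} Split the variables into $k$ equal blocks. Let $V$ be the set of assignments to a single block, so $|V|=kN$. For each set $I$ of $r$ variables, and each map $g$ from $\{0,1\}^I$ to the clauses, define
\[
S_{I,g}=\{x\in V:\ x\text{ makes a literal of }g(z)\text{ true for some }z\in\{0,1\}^I\text{ consistent with }x\}.
\]
Here consistent means equal on common variables. The number of sets is polynomial in $n$, and so is at most $\sqrt N$ for large $n$.

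\textit{Step 2: Satisfiable formulas.} Take a satisfying assignment. Given $I$ and $g$, let $z$ be its restriction to $I$. All $k$ blocks of the assignment are consistent with $z$, and one of them makes a literal of $g(z)$ true. So these blocks form a hitting set, and $\tau\le k$. In particular, if some $S_{I,g}$ is empty, we may answer ``unsatisfiable'' at once.

\textit{Step 3: Unsatisfiable formulas.} Let $X\subseteq V$ with $|X|\le r$. Any $t$ distinct binary strings are separated by at most $t-1$ coordinates. So some $I$ separates every two members of $X$ that belong to the same block. For each $z\in\{0,1\}^I$, the members of $X$ consistent with $z$ then belong to different blocks. They extend to a full assignment, which falsifies some clause. Let $g(z)$ be that clause. Then $X\cap S_{I,g}=\emptyset$. Hence $\tau>r$.

\textit{Step 4: Running time.} Convert the set system into a queueing system, and put $p_0=N^{-k-c}$. By \eqref{eq:crit} and the choice of $r$, we have $p_d\ge p_0$ if the formula is satisfiable, and $p_d\le p_0^C$ if it is not. A certification algorithm with exponent $\alpha$ therefore decides satisfiability in total time
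\[
O\bigl(N^{\alpha k+c'}\bigr)=O\bigl(2^{(\alpha+c'/k)n}\bigr),
\]
where $c'$ depends on $c$ and on the algorithm, but not on $k$. Choose $k\ge c'/\eta$. The reduction is deterministic and makes a single call, so it applies to classical and quantum algorithms alike. \qed

\end{document}
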